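# HOW MANY POINTS MAKE A DIFFERENCE STENCIL A FILTER?

Claude

*Autonomous unpublished manuscript*

**Abstract** Implicit filtering uses a wide difference stencil in place of a smoothing filter. We ask how far this substitution is justified in a fixed dimension $N\ge2$. The least distance from an $n$-point linear difference gradient to the gradient of a filter is of order $n^{-1/(N-1)}$. We then consider strongly convex objectives of condition number $\kappa$ and stencils of bounded noise gain. The number of points needed to guarantee that the difference gradient has only one zero is of order $\kappa^{(N-1)/2}$. For $N\ge4$, the number needed to guarantee that all trajectories of the difference gradient flow converge is $\kappa^{(N-2)/2}$, up to logarithmic factors. More generally, $\kappa^{(N-k)/2}$ is the threshold for the difference Jacobian of a gradient system to lose $k$ in rank ($1\le k\le N-1$). Up to logarithmic factors, it is also the threshold for the flow to have a $k$-dimensional compact invariant set ($1\le k\le N-2$).

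## 1. Introduction

This paper has two aims. The first is to measure how far a difference gradient must be from the gradient of a filtered function. The second is to count the points a stencil needs if it is to treat convex problems as a filter does.

Implicit filtering [8, 11] differences a noisy objective at a scale $h$ chosen to be large compared with the wavelength of the noise. Kelley [10] carries the idea over to nonlinear least squares by using a wide central difference Jacobian in the Gauss-Newton method. In one variable the name is literally correct, because a central difference is the derivative of a moving average. In several variables each component is averaged along a different line, and the result need not be a gradient.

The distinction matters even without noise. An average of translates of a strongly convex function is strongly convex. It has one stationary point, and its gradient flow converges. We show that no finite stencil guarantees the first property when $N\ge2$, or the second when $N\ge3$.

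The main result is quantitative. Fix $N$, bound the factor by which the stencil amplifies noise, and let $1\le k\le N-1$. If the stencil has fewer than $c\kappa^{(N-k)/2}$ points, then objectives of condition number $\kappa$ can make its gradient flow reproduce any $k$-dimensional dynamics on a disc of radius $h$. In particular, the difference gradient can vanish on the whole disc. The exponent is sharp in two senses. An explicit stencil with $C\kappa^{(N-k)/2}$ points prevents the corresponding loss of rank. For $k\le N-2$, a random stencil that is larger by a polylogarithmic factor excludes all compact invariant sets of dimension $k$ or more.

Earlier analysis of difference gradients mostly bounds their distance from the true gradient [3, 4], as does the work on directional smoothing in [21]. Such bounds confine the zeros of the difference gradient to within $O(\kappa h)$ of the minimizer, but do not describe what happens in that region. Randomized differences equal a filtered gradient in expectation [7, 15]. The obstruction to deterministic smoothing in [9] concerns nonsmooth functions in high dimension. The closest analogue we know is the theorem of Motzkin and Wasow [14] that no fixed stencil gives schemes of positive type for all elliptic operators. We know of no earlier bounds for the quantities studied here.

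Our results concern a fixed scale. They do not conflict with the convergence theorems of [10], in which a line search enforces descent and $h\to0$.

In § 2 we find the distance from stencils to filters. In § 3 we prove the results for convex problems, and collect them in Theorem 5. In § 4 we give an example for the central difference stencil.

## 2. Stencils and Filters

Throughout, $N\ge2$, and norms are Euclidean or the induced operator norms. The letters $c$ and $C$ denote positive constants that depend only on $N$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.1 Difference Gradients

A **stencil** consists of distinct points $v_1,\dots,v_n\in R^N$ and weights $w_1,\dots,w_n\in R^N$ with

$$\sum_i w_i=0,\qquad \sum_i w_iv_i^T=I. \tag{1}$$

The difference gradient of $f$ and the difference Jacobian of a residual $R$ are

$$\nabla_hf(x)=\frac1h\sum_i w_if(x+hv_i),\qquad \nabla_hR(x)=\frac1h\sum_i R(x+hv_i)w_i^T .$$

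Condition (1) says that these formulas are exact for affine functions. Forward and central differences, simplex gradients, and regression gradients all have this form.

The **gain** of the stencil is

$$\Gamma=\Big(\max_i\|v_i\|\Big)\sum_i\|w_i\| .$$

A common rescaling of the points can be absorbed into $h$, so we may assume that $\max_i\|v_i\|=1$. Noise of amplitude $a$ then changes $\nabla_hf$ by at most $\Gamma a/h$. Taking the trace in (1) shows that $\Gamma\ge N$, and central differences have $\Gamma=N$.

A **filter** is a compactly supported probability measure $\mu$. It replaces $f$ by $f^h(x)=\int f(x+hv)\,d\mu(v)$. The **defect** of a stencil is

$$\varepsilon=\inf_\mu\ \sup_g\Big\|\sum_i w_ig(v_i)-\int\nabla g\,d\mu\Big\|, \tag{2}$$

where $g$ ranges over smooth 1-Lipschitz functions. At every scale, this is the worst-case distance between $\nabla_hf$ and $\nabla f^h$ per unit Lipschitz constant, optimized over the filter.

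### 2.2 Polytope Stencils

Central differences sample the centers of the facets of a cube. The same construction on a general polytope is the Green-Gauss gradient of finite volume methods (see [2]). We apply it to a polytope that approximates the ball, as in [6].

**Lemma 2.1** *Let $0<\tau\le1$. There is a stencil with $n\le C\tau^{1-N}$, $\sum_i\|w_i\|=N$, $\max_i\|v_i\|\le2$, and defect at most $2N\tau$, such that*

$$\Big\|\sum_i w_ig(v_i)\Big\|\le1+C\tau^2 \tag{3}$$

*for every 1-Lipschitz function $g$.*

*Proof.* Choose $n\le C\tau^{1-N}$ distinct unit vectors $u_i$ so that every unit vector is within angle $\arctan\tau$ of one of them. The polytope
$$\mathcal P=\{x \mid u_i^Tx\le1\text{ for all }i\}$$
lies between the balls of radii $1$ and $\sqrt{1+\tau^2}$. Hence its facet $F_i$ lies within distance $\tau$ of $u_i$.

Let $v_i$ be the centroid of $F_i$ and let $w_i=|F_i|u_i/|\mathcal P|$. The divergence theorem gives (1) and $\sum_i\|w_i\|=N$. For the uniform measure $\mu$ on $\mathcal P$, it also gives
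$$\int\nabla g\,d\mu=|\mathcal P|^{-1}\sum_iu_i\int_{F_i}g.$$
The facets have diameter at most $2\tau$, so the defect is at most $2N\tau$.

To prove (3), fix a unit vector $e$ and let $S$ be the projection of $\mathcal P$ onto $e^\perp$. For almost every $y\in S$, the line through $y$ in direction $e$ enters $\mathcal P$ through one facet $F_a$, travels a distance $\ell(y)$, and leaves through one facet $F_b$. The projection of $F_i$ has area $|F_i||u_i^Te|$. Therefore

$$e^T\sum_iw_ig(v_i)=\frac1{|\mathcal P|}\int_S\big(g(v_b)-g(v_a)\big)\,dy\le\frac1{|\mathcal P|}\int_S\|d\|\,dy,$$

where $d=v_b-v_a$. The choice $g(x)=e^Tx$ shows that $|\mathcal P|^{-1}\int_Se^Td\,dy=1$.

Now $\|d-\ell e\|\le4\tau$ and $\|d-\ell e\|^2\ge2\ell(\|d\|-e^Td)$. Hence

$$\|d\|-e^Td\le\min(8\tau^2/\ell,\ 8\tau).$$

For $\|y\|<1$ we have $\ell\ge2\sqrt{1-\|y\|^2}$, and the reciprocal of this bound is integrable. The rest of $S$ has measure at most $C\tau^2$. Integration gives (3). □

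### 2.3 The Distance to the Nearest Filter

For a prescribed filter, a lower bound in (2) is a question about quadrature. Here the filter may be fitted to the stencil, and the stencil may have structure at many scales. We therefore test with a divergence-free field, which every filter annihilates. The construction starts from continuous max-flow min-cut duality [20].

**Lemma 2.2** *For any $n$ points $v_i\in R^N$ there is a divergence-free field $V$ on $R^N$, with Lipschitz constant at most $Cn^{1/(N-1)}$, such that $V(v_i)=v_i$ for all $i$.*

*Proof.* Let $\rho(x)=\min_i\|x-v_i\|$ and $K=n^{1/(N-1)}$.

Let $A$ be a nonempty bounded open set. By the Loomis-Whitney inequality, its projection onto some coordinate hyperplane has measure $a\ge|A|^{(N-1)/N}$. Balls of radius $r=c(a/n)^{1/(N-1)}$ about the projected points $v_i$ cover at most half of that projection. Above each uncovered point is a point of $\partial A$ where $\rho\ge r$. Thus
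$$\int_{\partial A}\rho\ge ra/2\ge c|A|/K.$$
The coarea formula now gives

$$\int|\varphi|\le CK\int\rho\,\|\nabla\varphi\|\qquad\text{for all }\varphi\in C_c^\infty(R^N).$$

So the functional $\rho\nabla\varphi\mapsto-\int\varphi$ has norm at most $CK$ on a subspace of $L^1$. By the Hahn-Banach theorem there is a measurable field $W$ with $\|W\|\le CK\rho$ and $\operatorname{div}W=1$ in the sense of distributions.

We next smooth $W$ without changing its divergence. Let $\lambda$ be a regularized distance [19, Ch. VI]. It is smooth away from the $v_i$ and satisfies
$$c\rho\le\lambda\le\rho,\qquad \|\nabla\lambda\|\le C,\qquad \|\nabla^2\lambda\|\le C/\rho.$$
Let $\beta$ be an even mollifier supported in the unit ball, let $T_z(x)=x+\lambda(x)z$, and define

$$U(x)=\int\beta(z)\,\operatorname{adj}\big(T_z'(x)\big)\,W(T_z(x))\,dz .$$

After the substitution $x'=T_z(x)$, this is the integral of $W(x')$ against a smooth kernel supported in $\|x'-x\|\le\lambda(x)$. The kernel is bounded by $C\lambda^{-N}$ and its $x$-derivative by $C\lambda^{-N-1}$. Hence $\|U\|\le CK\rho$ and $\|U'\|\le CK$ away from the $v_i$.

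If $W$ is smooth, the Piola identity gives

$$\operatorname{div}U=\int\beta(z)\det T_z'\,dz=\int\beta(z)(1+z^T\nabla\lambda)\,dz=1 .$$

The general case follows by mollifying $W$ and passing to the limit in the kernel representation. Setting $U(v_i)=0$ makes $U$ Lipschitz on $R^N$, and $V(x)=x-NU(x)$ is the required field. □

**Theorem 1** *For $n\ge2N$, the infimum of the defect over all stencils with at most $n$ points is $\asymp n^{-1/(N-1)}$. No bound on the gain is assumed.*

*Proof.* Lemma 2.1 gives the upper bound for large $n$, and central differences cover the remaining values.

For the lower bound, fix a stencil and a filter, and let $\varepsilon_\mu$ be the supremum in (2). Let $\tilde V$ be a mollification of the field in Lemma 2.2. Apply the $j$th component of (2) to $\tilde V_j$ and sum over $j$. Since $\operatorname{div}\tilde V=0$,

$$\Big|\sum_iw_i^T\tilde V(v_i)\Big|\le Cn^{1/(N-1)}\varepsilon_\mu .$$

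As the mollification radius tends to zero, the left side tends to $\sum_iw_i^Tv_i=N$. □

## 3. Convex Problems at a Fixed Scale

For $\kappa\ge2$, let $\mathcal F_\kappa$ be the set of smooth functions on $R^N$ with $I\preceq\nabla^2f\preceq\kappa I$. Every filter maps $\mathcal F_\kappa$ into itself. We study the flow

$$\dot x=-\nabla_hf(x) \tag{4}$$

and the Jacobian of $\nabla_hf$, which is

$$J(x)=\frac1h\sum_iw_i\nabla f(x+hv_i)^T .$$

This matrix also has a least squares meaning. The residual $R=\nabla f$ defines a zero residual problem whose exact Jacobian has singular values in $[1,\kappa]$. Its difference Jacobian is $\nabla_hR=J^T$, so the Gauss-Newton model Hessian of [10] is $JJ^T$.

The map $f\mapsto h^{-2}f(x+h\,\cdot)$ preserves $\mathcal F_\kappa$. We may therefore take $h=1$ in the proofs, and $x=0$ when estimating $J(x)$.

In this section $1\le k\le N-1$ and $m=N-k$. Given a $k$-dimensional subspace $E$, with orthogonal projector $P_E$, we write $v=t+y$ with $t\in E$ and $y\in E^\perp$. In particular, $v_i=t_i+y_i$.

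### 3.1 Small Stencils

If a stencil is small, then for most of its points $y_i$ nearly determines $v_i$. The stencil can then mistake a function of $y$ for the coordinate $t$.

**Lemma 3.1** *There is $c_1=c_1(N)\in(0,1]$ with the following property. Let a stencil satisfy $\max_i\|v_i\|=1$, and put $s=c_1\Gamma^{-2}n^{-1/m}$. Then there are a $k$-dimensional subspace $E$, for which the $y_i$ are distinct, and a smooth map $\chi:E^\perp\to E$ with*

$$\sum_iw_i\chi(y_i)^T=P_E,\qquad\|\chi\|\le2,\quad\|\chi'\|\le C/s,\quad\|\chi''\|\le C/s^2 . \tag{5}$$

*Proof.* Choose $E$ uniformly at random. The $y_i$ are almost surely distinct. The projection of a fixed unit vector onto $E^\perp$ has norm at most $r$ with probability at most $Cr^m$.

Call $i$ *bad* if some $l$ satisfies $\|v_l-v_i\|>1/(4\Gamma)$ and $\|y_l-y_i\|\le2s$. This has probability at most $Cn(8\Gamma s)^m$, which is at most $1/(8\Gamma)$ if $c_1$ is small. We can therefore fix $E$ so that the $y_i$ are distinct and
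$$\sum_{i\text{ bad}}\|w_i\|\le1/8.$$

Define $\gamma_0(y)=v_l$, where $l$ is the least index that minimizes $\|y-y_l\|$. Let $\gamma$ be the mollification of $\gamma_0$ at radius $s$. Then $\|\gamma\|\le1$, $\|\gamma'\|\le C/s$, and $\|\gamma''\|\le C/s^2$.

The value $\gamma(y_i)$ is an average of points $v_l$ with $\|y_l-y_i\|\le2s$. So $\|\gamma(y_i)-v_i\|$ is at most $2$ for bad $i$, and at most $1/(4\Gamma)$ otherwise. By (1), the matrix $M=\sum_iw_i\gamma(y_i)^T$ satisfies $\|M-I\|\le1/2$. Take $\chi=P_EM^{-T}\gamma$. □

**Theorem 2** *There is $C_1=C_1(N)$ with the following property. Let a stencil satisfy $\max_i\|v_i\|=1$ and*

$$\kappa\ge C_1\Gamma^4n^{2/(N-k)} . \tag{6}$$

*Then there is a $k$-dimensional subspace $E$ such that, for every $h>0$ and every smooth vector field $V:E\to E$, some $f\in\mathcal F_\kappa$ and $\epsilon>0$ satisfy*

$$-\nabla_hf(x)=\epsilon hV(x/h)\qquad\text{for all }x\in E\text{ with }\|x\|\le h. \tag{7}$$

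*Moreover, for every $h>0$ there is $f\in\mathcal F_\kappa$ such that the difference Jacobian of $R=\nabla f$ has rank at most $N-k$ at the root of $R$.*

*Proof.* Let $h=1$, and take $s$, $E$, and $\chi$ from Lemma 3.1. By dilating a fixed cutoff of the identity, choose a smooth map $\zeta:E\to E$ with $\zeta(t)=t$ for $\|t\|\le2$, $\|\zeta\|+\|\zeta'\|\le C$, and $\|\zeta''\|\le1/8$. Set

$$f_0(t+y)=2\|t\|^2+\frac\kappa4\|y\|^2-4\zeta(t)^T\chi(y).$$

The $tt$ block of $\nabla^2f_0$ lies between $3I$ and $5I$. The mixed block has norm at most $C/s$, and the $yy$ block is within $C/s^2$ of $(\kappa/2)I$. By Young's inequality,

$$\operatorname{diag}\big(2I,\ (\kappa/2-C/s^2)I\big)\preceq\nabla^2f_0\preceq\operatorname{diag}\big(6I,\ (\kappa/2+C/s^2)I\big).$$

Condition (6) says that $\kappa s^2\ge C_1c_1^2$. For large $C_1$ it follows that $2I\preceq\nabla^2f_0\preceq(\kappa-1)I$.

For $x$ in the unit disc of $E$,

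$$f_0(v_i+x)=f_0(v_i)+2\|x\|^2+4\big(t_i-\chi(y_i)\big)^Tx .$$

Multiply by $w_i$ and sum. By (1) and (5), the last two terms contribute nothing, so $\nabla_1f_0$ is constant on the disc. Subtracting a linear function from $f_0$ gives a function $f_1$ whose difference gradient vanishes there.

The matrix $J(0)$ for $f_1$ annihilates $E$. Subtracting $\nabla f_1(0)^Tx$ moves the minimizer to $0$ and does not change $J$. This proves the last assertion.

To obtain (7), cut $V$ off outside the unit disc so that it has compact support. Let $\beta$ be a smooth bump on $E^\perp$ with $\beta(0)=1$ and $\beta(y_i-y_l)=0$ for $i\ne l$. Put

$$f(t+y)=f_1(t+y)-\epsilon\sum_l\beta(y-y_l)\,v_l^TV(t-t_l).$$

For small $\epsilon$ we have $f\in\mathcal F_\kappa$. On the disc, $f(v_i+x)=f_1(v_i+x)-\epsilon v_i^TV(x)$, and (1) gives (7). □

**Remark:** Every stencil satisfies (6) for some $\kappa$, even with $k=N-1$. The choice $V=0$ gives a disc of zeros. For $k\ge2$, a rotation field gives periodic orbits.

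### 3.2 Preserving Rank

A perturbation argument based on Theorem 1 would ask for a defect of order $1/\kappa$, and hence for about $\kappa^{N-1}$ points. The quadratic error in (3) halves this exponent.

**Theorem 3** *There is a stencil with $\Gamma\le2N$ and $n\le C\kappa^{(N-k)/2}$ such that $\operatorname{rank}J(x)>N-k$ for all $f\in\mathcal F_\kappa$, $x$, and $h$. If $k=1$, the map*
$$x\mapsto x-\frac2{\kappa+1}\nabla_hf(x)$$
*is a contraction with factor $\kappa/(\kappa+1)$. In particular, $\nabla_hf$ then has exactly one zero.*

*Proof.* First let $k=1$. Use Lemma 2.1 with $\tau=c\kappa^{-1/2}$, so that the right side of (3) is at most $1+1/\kappa$. The map $v\mapsto\nabla f(v)-\frac{\kappa+1}2v$ has Lipschitz constant at most $\frac{\kappa-1}2$. Applying (3) to its component along an arbitrary unit vector gives

$$\Big\|J-\frac{\kappa+1}2I\Big\|\le\frac{\kappa-1}2\Big(1+\frac1\kappa\Big)\le\frac\kappa2 .$$

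This proves the contraction estimate and the invertibility of $J$.

For general $k$, use this stencil in the first $m+1$ coordinates and central differences in the other $k-1$. The leading $(m+1)\times(m+1)$ block of $J$ is invertible, by the first case applied to a restriction of $f$. There are at most $C\kappa^{m/2}$ points, all of norm at most $2$, and $\sum_i\|w_i\|=N$. □

### 3.3 Contracting Volumes

A rank bound restricts equilibria, but says little about cycles. To control the dynamics, we make (4) contract all $k$-dimensional volumes. One stencil must then work for every subspace $E$ at once.

We choose its points at random. The dyadic summation below follows the pattern of optimal matching arguments [1, 17]. Uniform transport estimates for projections of a random sample appear in [16]. Here we must balance vectors rather than masses, and convexity supplies a one-sided error that is quadratic in the resolution.

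We use the following form of the isoperimetric inequality of Lovász and Simonovits [13]. Let $\omega$ be a continuous log-concave weight on a convex body $A$. Let $g$ have bounded variation and $\omega$-weighted mean $g_A$. Then

$$\int_A|g-g_A|\,\omega\le C\operatorname{diam}(A)\int_{\operatorname{int}A}\omega\,d|Dg| . \tag{8}$$

**Lemma 3.2** *Let $m\ge2$, $0<\delta\le1/3$, and $L=\log(1/\delta)$. Put $\Lambda=L$ if $m=2$, and $\Lambda=1$ otherwise. There is an even positive measure $\sigma$ of mass at most $2$, supported on at most $C\delta^{-m}\Lambda^2L$ points of the unit ball, such that $\int vv^Td\sigma=I/(N+2)$ and*

$$\int(P_Ev)^T\nabla\psi(v)\,d\sigma(v)\ge-C\delta^2 \tag{9}$$

*for all $k$-dimensional subspaces $E$ and all smooth $\psi$ with $0\preceq\nabla^2\psi\preceq I$.*

*Proof.* Since $\sigma$ will be even, we may assume that $\nabla\psi(0)=0$. The integral in (9) is then 2-Lipschitz in $P_E$. It suffices to treat a $\delta^2$-net of subspaces, which can be chosen with at most $\delta^{-C}$ members.

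*Step 1: a partition.* Fix $E$ in the net and identify $E^\perp$ with $R^m$. The map $z=y\|y\|/\|y\|_\infty$ is bi-Lipschitz from the unit ball onto $Q_0=[-1,1]^m$. Let $d(z)=1-\|z\|_\infty$, which is concave.

If $v=t+y$ is uniform in the unit ball of $R^N$, then $z$ has density $\asymp d^{k/2}$. Given $z$, the vector $t$ is uniform in a centered ball of $E$ of radius $\asymp d^{1/2}$.

For a dyadic cube $A\subseteq Q_0$ of side $r_A$, put

$$d_A=\max_Ad,\qquad p_A=r_A^md_A^{k/2},\qquad a_A=p_Ad_A^{1/2}.$$

Let $\omega=d^{(k+1)/2}$, and write $1_A$ for the indicator of $z\in A$. By concavity, $d\ge d_A/2$ on a fraction $2^{-m}$ of $A$. Hence, for every unit vector $e\in E$,

$$\mathbb E\,1_A\asymp p_A,\qquad\mathbb E\,(e^Tt)_+1_A\asymp a_A,\qquad\int_A\omega\asymp a_A . \tag{10}$$

Also $\mathbb E\,t1_A=0$. Since $d_A\ge r_A/2$ and $d$ is Lipschitz, a cube $A$ and its parent $\hat A$ satisfy $p_A\asymp p_{\hat A}$.

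Starting from $Q_0$, subdivide every cube with $p_A>\delta^m$. Such a cube has $r_A>\delta$, so the resulting tree has depth at most $CL$. We reserve the letter $Q$ for its leaves. They satisfy $p_Q\asymp\delta^m$, and by (10) there are $\asymp\delta^{-m}$ of them. Since $\sum_Qr_Q^m=2^m$ and $m\ge2$, Hölder's inequality gives

$$\sum_Qp_Qr_Q^2\le C\delta^2 . \tag{11}$$

Leaves that touch have comparable sides. Indeed, if $Q'$ touches $Q$ and $r_{Q'}\le r_Q$, then $d_{Q'}\le Cd_Q$. Thus $p_{Q'}\le C(r_{Q'}/r_Q)^mp_Q$, whereas $p_{Q'}\asymp p_Q$.

*Step 2: the sample.* Let $n$ be the least even integer with $n\ge C_0\delta^{-m}\Lambda^2L$. The constant $C_0$ will be large, and the constants in the estimates below do not depend on it. Draw $n/2$ independent uniform points from the ball and adjoin their negatives. Let $\sigma_0$ be the resulting empirical probability measure.

For a cube $A$ in the tree, set
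$$\epsilon_A=\sqrt{L/(np_A)}\le CC_0^{-1/2}.$$
If $|\varphi|\le b1_A$, Bernstein's inequality, applied to each half of the sample, gives

$$\Big|\int\varphi\,d\sigma_0-\mathbb E\varphi\Big|\le Cb\,p_A\epsilon_A .$$

The failure probability can be made smaller than any fixed power of $\delta$ by increasing $C$.

Apply this to $1_A$, to the components of $t1_A$, and to $(e^Tt)_+1_A$ for $e$ in a sufficiently fine fixed net of the unit sphere of $E$. Do so for every tree cube and every subspace in our net. Apply it also, with $A=Q_0$, to the monomials in $v$ of degrees two and four. There are at most $\delta^{-C}$ estimates in all, so some sample satisfies every one. We may also assume that no sample point projects to the boundary of a tree cube.

The map $B\mapsto\mathbb E\,(v^TBv)vv^T$ is positive definite on symmetric matrices. For large $C_0$, its empirical version has a bounded inverse. Hence there is a symmetric $B$ with $\|B\|\le C\sqrt{L/n}\le1/2$ such that
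$$d\sigma=(1+v^TBv)\,d\sigma_0$$
has second moment exactly $\mathbb E\,vv^T=I/(N+2)$. This measure is even and positive, and has mass at most $2$.

Put $b_A=\int t1_A\,d\sigma$. Then $b_{Q_0}=0$. Since $\|B\|\le C\epsilon_A$, the sample estimates and (10) give

$$\int1_A\,d\sigma\le Cp_A,\qquad\|b_A\|\le C\epsilon_Aa_A,\qquad\int(e^Tt)_+1_A\,d\sigma\ge ca_A . \tag{12}$$

The last bound extends from the net to all unit $e\in E$, because its left side is $Ca_A$-Lipschitz in $e$.

*Step 3: the contribution of convexity.* For $v=t+y$ and any $y'\in E^\perp$,

$$t^T\nabla\psi(v)\ge\psi(t+y)-\psi(y)\ge t^T\nabla\psi(y')-\tfrac12\|y-y'\|^2 . \tag{13}$$

The first inequality is convexity. For the second, bound $\psi(t+y)$ from below and $\psi(y)$ from above by Taylor expansion at $y'$.

Let $y_Q$ correspond to the center of the leaf $Q$, and set $g_Q=P_E\nabla\psi(y_Q)$. Among the leaves that touch $Q$, choose $Q^*$ to maximize $\|g_{Q^*}-g_Q\|$, and call the maximum $\Delta_Q$. For $z\in Q$, apply (13) with both $y_Q$ and $y_{Q^*}$. This gives

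$$t^T\nabla\psi(v)\ge t^Tg_Q+\big(t^T(g_{Q^*}-g_Q)\big)_+-Cr_Q^2 .$$

Integrating and using (11) and (12), we obtain

$$\int t^T\nabla\psi\,d\sigma\ge\sum_Qb_Q^Tg_Q+c\sum_Qa_Q\Delta_Q-C\delta^2 . \tag{14}$$

*Step 4: absorbing the first sum.* Let $g$ equal $g_Q$ on each leaf $Q$, and let $g_A$ be its $\omega$-weighted mean on a tree cube $A$. Since $b_{Q_0}=0$, telescoping along the tree gives

$$\sum_Qb_Q^Tg_Q=\sum_{A\ne Q_0}b_A^T(g_A-g_{\hat A}).$$

The jumps of $g$ across $\partial Q$ have weighted variation at most $Ca_Q\Delta_Q/r_Q$. The weight $\omega$ is log-concave. Applying (8) on $\hat A$ to each component of $g$, and using (10), yields

$$a_A\|g_A-g_{\hat A}\|\le Cr_{\hat A}\sum_{Q\subset\hat A}\frac{a_Q\Delta_Q}{r_Q}.$$

Each parent has $2^m$ children, and $\epsilon_A\asymp\epsilon_{\hat A}$. By (12),

$$\Big|\sum_Qb_Q^Tg_Q\Big|\le C\sum_Qa_Q\Delta_Q\sum_{A\supsetneq Q}\epsilon_A\frac{r_A}{r_Q}.$$

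The $j$th ancestor $A$ of $Q$ has $r_A=2^jr_Q$ and $p_A\ge2^{jm}p_Q$. The inner sum is therefore at most

$$\epsilon_Q\sum_{1\le j\le CL}2^{j(1-m/2)}\le C\Lambda\sqrt{\frac L{n\delta^m}}\le CC_0^{-1/2}.$$

For large $C_0$, the positive term in (14) absorbs the first sum. This proves (9). □

We need two known facts about a smooth system $\dot x=F(x)$. Let $\alpha_1\ge\dots\ge\alpha_N$ be the eigenvalues of the symmetric part of $F'$.

- If $\alpha_1+\dots+\alpha_k<0$ on a compact invariant set, then that set has Hausdorff dimension less than $k$ [5, 18]. Here "invariant" means that the flow maps the set onto itself.
- If $\alpha_1+\alpha_2<0$ on a closed ball whose boundary is crossed strictly inward, then every forward trajectory in the ball converges to an equilibrium [18]; see also [12].

**Theorem 4** *Let $1\le k\le N-2$. There is a stencil with $\Gamma\le2N$ and*

$$n\le C\kappa^{(N-k)/2}(\log\kappa)^q,\qquad q=\begin{cases}1,&k\le N-3,\\3,&k=N-2,\end{cases} \tag{15}$$

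*such that, for all $f\in\mathcal F_\kappa$ and $h>0$, every compact invariant set of (4) has Hausdorff dimension less than $k$. If $k=2$, every trajectory converges to a zero of $\nabla_hf$.*

*Proof.* Apply Lemma 3.2 with $\delta=c\kappa^{-1/2}$. Let the $v_i$ be the atoms of $\sigma$, and set $w_i=(N+2)\sigma(\{v_i\})v_i$. Then (1) holds. The Cauchy-Schwarz inequality gives $\Gamma\le\sqrt{2N(N+2)}\le2N$.

Write $f(v)=\|v\|^2/2+\kappa\psi(v)$, so that $0\preceq\nabla^2\psi\preceq I$. If the constant in $\delta$ is small, then for every $k$-dimensional $E$,

$$\operatorname{tr}(P_EJ)=k+(N+2)\kappa\int t^T\nabla\psi\,d\sigma\ge k-C\kappa\delta^2\ge\tfrac12 .$$

By Ky Fan's principle, $F=-\nabla_hf$ satisfies $\alpha_1+\dots+\alpha_k\le-1/2$ everywhere.

Taylor's theorem gives $\|\nabla_hf-\nabla f\|\le\Gamma\kappa h/2$. Together with strong convexity, this shows that all large spheres about the minimizer are crossed strictly inward. The two facts above complete the proof. □

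### 3.4 The Number of Points

**Theorem 5** *Fix $N\ge2$ and $\Gamma_0\ge2N$, and let $\kappa\ge2$. For each property in the table, consider the stencils of gain at most $\Gamma_0$ that guarantee it for all $f\in\mathcal F_\kappa$ and $h>0$. The least number of points in such a stencil has the order shown, with constants depending only on $N$ and $\Gamma_0$. In the starred rows, the upper bound has an additional factor of at most $\log^3\kappa$.*

| Property | Range | Number of points |
|---|---|---|
| $\nabla_hf$ has exactly one zero | $N\ge2$ | $\kappa^{(N-1)/2}$ |
| $\nabla_hR$ has rank greater than $N-k$ everywhere, for $R=\nabla f$ | $1\le k\le N-1$ | $\kappa^{(N-k)/2}$ |
| Every trajectory of (4) converges | $N\ge4$ | $\kappa^{(N-2)/2}$ (\*) |
| Every compact invariant set of (4) has dimension less than $k$ | $1\le k\le N-2$ | $\kappa^{(N-k)/2}$ (\*) |

*Proof.* The upper bounds are Theorems 3 and 4. By Theorem 2, each property fails when (6) holds. For the first row take $k=1$ and $V=0$. For the second use the last assertion of that theorem. For the third take $k=2$ and a rotation field, and for the fourth take $V=0$. □

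**Remark:** We have not determined whether the logarithms or the bound on the gain can be removed. The last row is also open for $k=N-1\ge2$, as is the third row for $N=3$. In those cases Theorem 2 gives a lower bound of order $\kappa^{1/2}$.

## 4. Example

We illustrate the case $k=1$ with central differences, $N=2$, and $h=1$. Let $\xi=(\pi,\pi/2)^T$. For a parameter $\alpha$, introduce the linear coordinates $y=\xi^Tx$ and $p=x_2-\alpha y$. The function

$$f(x)=p^2/2+y^2+\cos y$$

is strongly convex, has a bounded Hessian, and is minimized at the origin. Central differences are exact on the quadratic terms, and $\nabla_1\cos y=-(\sin y)e_2$. Thus

$$\nabla f=p\,e_2+(2y-\sin y-\alpha p)\xi,\qquad\nabla_1f=(p-\sin y)e_2+(2y-\alpha p)\xi .$$

The zeros of $\nabla_1f$ are given by $p=\sin y$ and $2y=\alpha\sin y$. For $\alpha=\pi$ there are three, at $y=0$ and $y=\pm\pi/2$. Their number tends to infinity with $\alpha$.

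For the residual $R=\nabla f$, the same formulas give

$$\det\nabla_1R(0)=(2-\alpha)\det R'(0).$$

At $\alpha=2$ the Gauss-Newton model Hessian is singular at the solution. For $\alpha>2$ the matrix $\nabla_1R(0)^{-1}R'(0)$ has a negative eigenvalue. Along the corresponding eigenvector, the Gauss-Newton step points directly away from the solution, to first order.

The safeguards of implicit filtering are therefore needed even without noise. If the central difference gradient of a convex $f$ vanishes at $x$, then $f(x+he_j)=f(x-he_j)\ge f(x)$ for every $j$. Each spurious zero of the central difference gradient is thus a point of stencil failure in the sense of [10], and the algorithm responds there by reducing the scale.
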